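# Exact Stage Equilibria and a Complexity Dichotomy for Resilient Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-stage jamming and recovery game of Nugraha, Cetinkaya, Hayakawa, Ishii, and Zhu. Each player has limited energy and a uniform cost per edge, and ties are resolved toward more edges and then longer actions. For every connected graph and all admissible parameters, we give the subgame perfect equilibrium outcome by explicit formulas in the minimum $k$-cut values of the graph. The solution contains a strategy missing from the earlier characterization, and omitting it can reduce the attacker's utility by an arbitrarily large factor. We find the exact condition on the defender's parameters and the network size under which this strategy can occur. Assuming $\mathrm P\ne\mathrm{NP}$, for fixed rational unit costs the game is solvable in polynomial time if and only if the attack cost is at least one or the recovery cost exceeds one. We also sharpen the bound on the approximate consensus time under repeated play.

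## I. Introduction

Agents that coordinate over wireless links are exposed to jamming. In a standard model, the jammer may act at any time but has a limited supply of energy [2], [3]. When the operator can also restore links, the interaction becomes a game on the communication graph [4].

Nugraha et al. [1] formulated such a game in which both players choose a number of edges and a duration. Their main result [1, Theorem 3.4] selects the equilibrium from four combined strategies. Its conditions are inequalities between optimization problems over a matrix of min–max connectivities, and they are made explicit in the parameters only for two agents. The later papers [5], [6] treat discrete-time rolling horizon games with other utilities. To our knowledge, the theorem of [1] has remained the best result for the original game.

Related graph problems have a long history. Cunningham [7] studied network strength and optimal attacks without recovery, and strength also appears in the spanning tree game of [8]. The complexity of other attacker–defender games on graphs is examined in [9], [10]. Minimum $k$-cut is polynomial for fixed $k$ and NP-hard in general [11]. It is W[1]-hard in $k$ [12].

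In this paper, we solve the two-stage game of [1] completely and improve its main theorem in three ways.

1. **The list of strategies is corrected and completed.** The four strategies of [1] do not cover all cases, already for three agents. The attacker may stop during an intermediate phase, with energy left, so that the defender does not switch to a longer and more damaging recovery.
2. **The solution is explicit for every graph.** The connectivity matrix is replaced by $n-1$ cut values, and the equilibrium is the best of at most $3(n-1)$ explicit candidates. An attack occurs exactly when the unit attack cost is at most the reciprocal of the graph's strength.
3. **The complexity is classified for all fixed rational unit costs.** When the recovery cost exceeds one, we solve the game in polynomial time without computing all the cut values, which would be NP-hard. The order of the exponent is optimal under the Exponential Time Hypothesis (ETH).

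Our algorithm builds on the tree packing approach to $k$-cuts [13], [14] and on the Lagrangian argument of [15]. Here these ideas must handle partitions with an unbounded number of parts. A different constraint on the same Lagrangian problem is treated in [16]. Our clique gadget adapts the idea of [12].

Section II states the game, and Section III gives its solution and complexity. Section IV applies the solution to consensus. Section V contains examples and Section VI concludes. The proofs are collected in the appendices.

## II. Problem Formulation

We use the model of [1]. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ vertices. For a graph $\mathcal G'$ on $\mathcal V$, let $\widehat\lambda(\mathcal G')$ be its edge connectivity $\lambda(\mathcal G')$ if it is connected, and one minus its number of components otherwise. If $m$ edges are attacked and $d\le m$ of them are recovered, the resulting connectivity is

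$$
\widehat\lambda_{\mathcal G}(m,d):=\min_{A\subseteq\mathcal E,\,|A|=m}\ \max_{D\subseteq A,\,|D|=d}\widehat\lambda\big((\mathcal V,(\mathcal E\setminus A)\cup D)\big).
$$

Player $p\in\{\mathrm A,\mathrm D\}$ has a unit cost $\beta^p$, a recharge rate $\rho^p$ with $0<\rho^p<\min\{1,\beta^p\}$, and energy $E^p>0$ when its action may begin. It can act on $j\ge1$ edges for a time of at most

$$
\Delta^p(j):=\frac{E^p}{\beta^pj-\rho^p}.
$$

The attacker chooses either $(0,0)$ or a pair $(m,\delta^{\mathrm A})$ with $1\le m\le|\mathcal E|$ and $0<\delta^{\mathrm A}\le\Delta^{\mathrm A}(m)$. The defender observes this choice and can react after a dwell time $\gamma^{\mathrm D}>0$. It chooses either $(0,0)$ or a pair $(d,\delta^{\mathrm D})$ with $1\le d\le m$ and

$$
0<\delta^{\mathrm D}\le\min\{\Delta^{\mathrm D}(d),\ \delta^{\mathrm A}-\gamma^{\mathrm D}\}.
$$

With $J:=\widehat\lambda_{\mathcal G}(m,0)(\delta^{\mathrm A}-\delta^{\mathrm D})+\widehat\lambda_{\mathcal G}(m,d)\delta^{\mathrm D}$, the utilities are

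$$
U^{\mathrm A}=-J-\beta^{\mathrm A}m\delta^{\mathrm A},\qquad U^{\mathrm D}=J-\beta^{\mathrm D}d\delta^{\mathrm D}.
$$

We seek the subgame perfect equilibrium. As in [1], an indifferent player chooses more edges. We resolve remaining ties toward the longer duration. The *outcome* is the quadruple $(m,\delta^{\mathrm A},d,\delta^{\mathrm D})$ that is played.

For a partition $\mathcal P$ of $\mathcal V$, let $\partial(\mathcal P)$ count the edges between different parts. Define

$$
\mu_c:=\min_{|\mathcal P|=c+1}\partial(\mathcal P),\qquad \sigma(\mathcal G):=\min_{1\le c\le n-1}\frac{\mu_c}{c}.
$$

Thus $\mu_c$ is the minimum $(c+1)$-cut value and $\sigma(\mathcal G)$ is the strength [7]. Merging two adjacent parts shows that $0=\mu_0<\mu_1<\dots<\mu_{n-1}$, where $\mu_1=\lambda(\mathcal G)$. The largest number of components obtainable by deleting $m$ edges is $c(m)+1$, where $c(m):=\max\{c:\mu_c\le m\}$.

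## III. Game Analysis

### A. Brief Summary of the Results

Against an attack that creates $c+1$ components, the defender's equilibrium response takes one of three forms. It does nothing, it reconnects the graph with $c$ edges, or it restores fewer than $c$ edges.

Reconnection earns an extra unit, because $\widehat\lambda$ jumps from $-1$ to $1$. A partial recovery misses this unit but can last longer. As the attack gets longer, the defender may therefore switch from reconnection to partial recovery. The attacker's utility drops discontinuously at the switch, and stopping there gives the new Combined Strategy 4.

### B. Subgame Perfect Equilibrium Analysis

*1) The defender's response.* Fix $m$ with $c=c(m)\ge1$, and let $g(d):=\widehat\lambda_{\mathcal G}(m,d)-\widehat\lambda_{\mathcal G}(m,0)$.

**Lemma 3.1.** *We have $\widehat\lambda_{\mathcal G}(m,0)=-c$. Moreover, $g(d)=d$ for $d<c$, $g(c)=c+1$, and $g(d)\le d+1$ for $d>c$.*

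Hence $U^{\mathrm A}=(c-\beta^{\mathrm A}m)\delta^{\mathrm A}-\ell$, where $\ell:=g(d)\delta^{\mathrm D}\ge0$ is the attacker's loss from recovery. Call $c$ *deterring* if $(\beta^{\mathrm D}-1)c>1$, and put

$$
R_c:=(c+1)\Delta^{\mathrm D}(c).
$$

For $\beta^{\mathrm D}<1$, define

$$
H_c:=\Big(c+\frac1{1-\beta^{\mathrm D}}\Big)\Delta^{\mathrm D}(c),\qquad
d_c:=\left\lceil\frac{\rho^{\mathrm D}\,(1+(1-\beta^{\mathrm D})c)}{\beta^{\mathrm D}+\rho^{\mathrm D}(1-\beta^{\mathrm D})}\right\rceil-1 .
$$

The *switching time* is $s_c:=H_c/d_c$. We set $s_c:=\infty$ if $d_c=0$ or $\beta^{\mathrm D}\ge1$. Finally, for $c\ge2$ let

$$
\Psi_c(s):=\max_{1\le d<c}d\min\{s,\Delta^{\mathrm D}(d)\}.
$$

**Lemma 3.2.** *Let $c=c(m)\ge1$ and $s:=\delta^{\mathrm A}-\gamma^{\mathrm D}>0$. If $c$ is deterring, the defender does not recover. Otherwise $s_c>\Delta^{\mathrm D}(c)$, and the following hold.*

1. *If $s\le\Delta^{\mathrm D}(c)$, then $\ell\ge(c+1)s$.*
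2. *If $\Delta^{\mathrm D}(c)<s\le s_c$, the response is $(c,\Delta^{\mathrm D}(c))$ and $\ell=R_c$.*
3. *If $s>s_c$, the response is $(d,\min\{s,\Delta^{\mathrm D}(d)\})$, where $d$ is the largest maximizer in $\Psi_c(s)$. In this case $\ell=\Psi_c(s)>H_c>R_c$.*

*2) The equilibrium among all cases.* For $1\le c\le n-1$, set

$$
r_c:=c-\beta^{\mathrm A}\mu_c,\qquad T_c:=\Delta^{\mathrm A}(\mu_c),\qquad S_c:=T_c-\gamma^{\mathrm D}.
$$

Each $c$ with $r_c\ge0$ contributes the *candidates* of Table I whose conditions it satisfies, of which there are at most three. All of them attack $m=\mu_c$ edges. The labels extend those of [1].

**Table I. Candidates for a given $c$ with $r_c\ge0$**

| Comb. Str. | Condition | $\delta^{\mathrm A}$ | $(d,\delta^{\mathrm D})$ | $U^{\mathrm A}$ |
|---|---|---|---|---|
| 2a | $c$ deterring, or $S_c\le0$ | $T_c$ | $(0,0)$ | $r_cT_c$ |
| 2b | $c$ not deterring, $S_c>0$ | $\gamma^{\mathrm D}$ | $(0,0)$ | $r_c\gamma^{\mathrm D}$ |
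| 3a | $c$ not deterring, $\Delta^{\mathrm D}(c)<S_c\le s_c$ | $T_c$ | $(c,\Delta^{\mathrm D}(c))$ | $r_cT_c-R_c$ |
| 3b | $S_c>s_c$ | $T_c$ | Lemma 3.2(3) with $s=S_c$ | $r_cT_c-\Psi_c(S_c)$ |
| 4 | $S_c>s_c$ | $\gamma^{\mathrm D}+s_c$ | $(c,\Delta^{\mathrm D}(c))$ | $r_c(\gamma^{\mathrm D}+s_c)-R_c$ |

**Theorem 3.3.** *The game of Section II, with its tie-breaking rule, has a subgame perfect equilibrium, and the outcome is unique.*

1. *If $\beta^{\mathrm A}\sigma(\mathcal G)>1$, there is no attack (Combined Strategy 1).*
2. *If $\beta^{\mathrm A}\sigma(\mathcal G)\le1$, the outcome is the candidate with the largest $U^{\mathrm A}$. Ties go to the larger $c$ and then to the larger $\delta^{\mathrm A}$.*

*In particular, the outcome depends on $\mathcal G$ only through $\mu_1,\dots,\mu_{n-1}$.*

The theorem replaces the sufficient condition $\beta^{\mathrm A}>1$ for no attack in [1, Corollary 3.6] by an exact one. For $n=2$ and $T_1>\gamma^{\mathrm D}$, it reduces to [1, Proposition 3.7].

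Every attack listed in [1] ends either at the dwell time or when the attacker's energy runs out. Combined Strategy 4 does neither. The next result says exactly when it is needed.

**Corollary 3.4.** *Fix $n$, $\beta^{\mathrm D}$, and $\rho^{\mathrm D}$. Combined Strategy 4 is the equilibrium for some connected graph on $n$ vertices and some values of the other parameters if and only if*

$$
(n-2)\,\rho^{\mathrm D}(1-\beta^{\mathrm D})>\beta^{\mathrm D}-\rho^{\mathrm D}. \tag{1}
$$

*Under (1), it is strictly the best candidate on the $n$-cycle for any $\beta^{\mathrm A}\le1/n$, any admissible $\rho^{\mathrm A},E^{\mathrm D},\gamma^{\mathrm D}$, and all $E^{\mathrm A}$ in a nonempty open interval.*

### C. Computation of the Equilibrium

Computing all $\mu_c$ is NP-hard, but the equilibrium may need only some of them. The tool for finding these is the following lemma. Write

$$
f_\theta(\mathcal P):=\partial(\mathcal P)-\theta(|\mathcal P|-1).
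$$

**Lemma 3.5.** *Let $1\le k\le n-1$ and $\theta\in\Theta:=\{j/n^2:j=1,\dots,n^4\}$. A minimizer of $f_\theta$ among the partitions with more than $k$ parts can be found in time $n^{4k+O(1)}$.*

Assume that all parameters are rational, and let $N$ be the input length. To *solve the game* means to output the equilibrium outcome, the attacker's utility, and, if there is an attack, a corresponding minimum cut. For $\beta^{\mathrm D}>1$, let

$$
k:=\lfloor1/(\beta^{\mathrm D}-1)\rfloor+1,
$$

which is the smallest deterring integer.

**Theorem 3.6.**

1. *If $\beta^{\mathrm A}\ge1$, the game can be solved in polynomial time.*
2. *If $\beta^{\mathrm D}>1$, it can be solved in time $n^{4k}N^{O(1)}$.*
3. *For every fixed rational $\beta^{\mathrm A}<1$ and $\beta^{\mathrm D}\le1$, computing the attacker's equilibrium utility is NP-hard.*
4. *Let both unit costs be part of the input, with $\beta^{\mathrm D}>1$. Under ETH, no algorithm solves the game in time $\varphi(k)N^{o(k)}$ for a computable function $\varphi$.*

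*Hence, unless $\mathrm P=\mathrm{NP}$, the game with fixed rational unit costs is solvable in polynomial time exactly when $\beta^{\mathrm A}\ge1$ or $\beta^{\mathrm D}>1$.*

## IV. Application to Consensus Problem

Let the game be repeated as in [1]. Each round starts with an attack-free period of length $\gamma^{\mathrm A}>0$. The round ends when its attack ends, or after a further time $\gamma^{\mathrm D}$ if there is no attack. By time $t$, player $p$ may have spent at most $\kappa^p+\rho^pt$, where $\kappa^p>0$. In every round, the players follow the equilibrium of that round's game.

The agents obey $\dot x_i=\sum_j(x_j-x_i)$, where the sum is over the current neighbors of $i$. Let $V(x):=\max_ix_i-\min_ix_i$, assume $V(x(0))>\epsilon>0$, and let $T_*$ be the first time at which $V\le\epsilon$. With $L$ the Laplacian of $\mathcal G$, put

$$
\underline p:=\max_j\min_i\,(e^{-\gamma^{\mathrm A}L})_{ij},\qquad
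i_*:=\left\lceil\frac{\ln\epsilon-\ln V(x(0))}{\ln(1-\underline p)}\right\rceil .
$$

**Proposition 4.1.** *Under this repeated play,*

$$
T_*\le\frac{\lambda(\mathcal G)\beta^{\mathrm A}\gamma^{\mathrm A}i_*+\kappa^{\mathrm A}}{\lambda(\mathcal G)\beta^{\mathrm A}-\rho^{\mathrm A}}.
$$

*If $\beta^{\mathrm A}\sigma(\mathcal G)>1$, then $T_*\le\gamma^{\mathrm A}i_*$.*

The bound in [1, Proposition 4.1] has $\gamma^{\mathrm A}+\gamma^{\mathrm D}$ in place of $\gamma^{\mathrm A}$, and $1$ in place of $\lambda(\mathcal G)$. The new bound is therefore always strictly smaller.

## V. Numerical Examples

Consider the path on three vertices with $0<\gamma^{\mathrm D}\le1$ and

$$
\beta^{\mathrm A}=\beta^{\mathrm D}=0.5,\quad \rho^{\mathrm A}=0.1,\quad \rho^{\mathrm D}=0.4,\quad E^{\mathrm A}=5.4,\quad E^{\mathrm D}=0.6 .
$$

Then $T_1=13.5$, $T_2=6$, $\Delta^{\mathrm D}(1)=6$, and $\Delta^{\mathrm D}(2)=1$.

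Suppose that both edges are attacked for a time $\gamma^{\mathrm D}+s$ with $s>1$. The defender gains $2$ by restoring both edges for one time unit, and gains $s/2$ by restoring one edge throughout. It switches at $s_2=4$. The candidates are as follows.

| $m$ | Comb. Str. | $\delta^{\mathrm A}$ | $U^{\mathrm A}$ |
|---|---|---|---|
| 1 | 2b | $\gamma^{\mathrm D}$ | $\gamma^{\mathrm D}/2$ |
| 1 | 3a | $13.5$ | $-5.25$ |
| 2 | 2b | $\gamma^{\mathrm D}$ | $\gamma^{\mathrm D}$ |
| 2 | 3b | $6$ | $\gamma^{\mathrm D}$ |
| 2 | 4 | $\gamma^{\mathrm D}+4$ | $\gamma^{\mathrm D}+1$ |

The first four rows are all the attacks considered in [1, Theorem 3.4], so that theorem fails here. The equilibrium utility exceeds the best of these rows by the factor $1+1/\gamma^{\mathrm D}$, which is unbounded as $\gamma^{\mathrm D}\to0$. The gap does not depend on tie-breaking. For $s$ slightly below $4$, the defender strictly prefers reconnection and the attacker obtains $\gamma^{\mathrm D}+s-3$.

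Next, consider the four-agent graph of [1, Fig. 1], which is $K_4$ minus an edge. Here $(\mu_1,\mu_2,\mu_3)=(2,4,5)$ and $\sigma(\mathcal G)=5/3$. The simulations in [1] found a critical attack cost below one. By Theorem 3.3, it is exactly $3/5$.

## VI. Conclusion

We have determined the equilibrium outcome of the two-stage resilient network game on every connected graph, including a strategy that had been overlooked. We have also classified the complexity of the game for fixed rational unit costs. The results concern uniform costs and players who optimize one round at a time. Edge-dependent costs and players who plan across rounds are not covered.

Throughout the appendices, $a:=\beta^{\mathrm A}$, $b:=\beta^{\mathrm D}$, and $\gamma:=\gamma^{\mathrm D}$.

## Appendix A: Proof of Lemma 3.1

Fix $A$ with $|A|=m$, and let $\mathcal G-A$ have $c'+1$ components. Let $h_A(d)$ be the inner maximum in the definition of $\widehat\lambda_{\mathcal G}(m,d)$. A restored edge merges at most two components. Since $\mathcal G$ is connected, such a merge is possible as long as the graph is disconnected. Thus $h_A(d)=d-c'$ for $d<c'$, and $h_A(d)\ge1$ for $d\ge c'$.

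Suppose that $c'\ge1$ and that a set $D$ of $d$ edges reconnects the graph. Choose $c'$ edges of $D$ forming a spanning tree on the components of $\mathcal G-A$. Deleting one tree edge defines a cut, which contains that edge and at most $d-c'$ other edges. Hence $h_A(d)\le d-c'+1$ for $d\ge c'$.

We always have $c'\le c$, with equality for some $A$. Minimizing over $A$ gives the value $d-c$ for $d<c$, the value $1$ for $d=c$, and at most $d-c+1$ for $d>c$. ∎

## Appendix B: Proof of Lemma 3.2

The defender maximizes its gain $\phi(d)\delta^{\mathrm D}$, where $\phi(d):=g(d)-bd$. If it uses $d\ge1$, then $\phi(d)\ge0$ and $\delta^{\mathrm D}=\min\{s,\Delta^{\mathrm D}(d)\}$. By Lemma 3.1,

$$
\phi(d)=(1-b)d\quad(d<c),\qquad \phi(d)\le1+(1-b)d\quad(d\ge c),
$$

with equality at $d=c$. If $c$ is deterring, then $\phi(d)<0$ for all $d\ge1$, so there is no recovery. Assume from now on that $c$ is not deterring, that is, $\phi(c)\ge0$.

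*Case $s\le\Delta^{\mathrm D}(c)$.* The response $(c,s)$ gains $\phi(c)s$, and no response with $d<c$ gains more. By the tie-breaking rule, $d\ge c$. If $d=c$, then $\ell=(c+1)s$.

If $d>c$, then $g(d)\le d+1<d(c+1)/c$, which gives $\phi(d)<g(d)\phi(c)/(c+1)$. Optimality of $d$ now yields

$$
\phi(c)s\le\phi(d)\delta^{\mathrm D}<\phi(c)\,\ell/(c+1).
$$

This forces $\phi(c)>0$ and $\ell>(c+1)s$.

*Case $s>\Delta^{\mathrm D}(c)$.* The function $x\mapsto(1+(1-b)x)/(bx-\rho^{\mathrm D})$ is strictly decreasing on $[1,\infty)$, since its derivative has numerator $-\rho^{\mathrm D}-b(1-\rho^{\mathrm D})<0$. So every $d>c$ gains strictly less than the response $(c,\Delta^{\mathrm D}(c))$. If $b\ge1$, every $d<c$ gains at most zero, and the response is $(c,\Delta^{\mathrm D}(c))$.

Let $b<1$. Reconnection gains $(1-b)H_c$, while the best response with $1\le d<c$ gains $(1-b)\Psi_c(s)$. The latter is chosen exactly when some $d<c$ satisfies both $d\Delta^{\mathrm D}(d)>H_c$ and $ds>H_c$. Clearing denominators in the first inequality gives

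$$
d\Delta^{\mathrm D}(d)>H_c\iff d<\frac{\rho^{\mathrm D}(1+(1-b)c)}{b+\rho^{\mathrm D}(1-b)}\iff d\le d_c .
$$

Since $c\Delta^{\mathrm D}(c)<H_c$, we have $d_c<c$, and hence $s_c>\Delta^{\mathrm D}(c)$. A suitable $d$ exists exactly when $d_cs>H_c$, that is, when $s>s_c$. In that case $\ell=\Psi_c(s)>H_c$. Finally, $H_c>R_c$ because $1/(1-b)>1$. ∎

## Appendix C: Proof of Theorem 3.3

The defender always has a best response, since only finitely many pairs need comparing. The tie-breaking rule makes it unique. The attacker then ranks its actions lexicographically by $(U^{\mathrm A},m,\delta^{\mathrm A})$. We show that every attack either has negative utility or ranks no higher than some candidate.

Take an attack with $m\ge1$, and write $c=c(m)$, $r=c-am$, and $s=\delta^{\mathrm A}-\gamma$. If $c=0$, then $J>0$ and $U^{\mathrm A}<0$. If $r<0$, then again $U^{\mathrm A}<0$. So assume $c\ge1$ and $r\ge0$.

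Suppose first that $c$ is not deterring and $0<s\le\Delta^{\mathrm D}(c)$. By Lemma 3.2,

$$
U^{\mathrm A}\le r\gamma+(r-c-1)s<r\gamma .
$$

We may therefore replace the attack by the strictly better attack $(m,\gamma)$.

In all remaining cases, $\ell$ depends only on $c$ and $s$. If $m>\mu_c$, the attack $(\mu_c,\delta^{\mathrm A})$ is feasible, has the same loss, and costs strictly less. So assume $m=\mu_c$ and $r=r_c$. There are four cases.

- *$c$ is deterring.* Then $U^{\mathrm A}=r_c\delta^{\mathrm A}$, and candidate 2a ranks at least as high.
- *$c$ is not deterring and $s\le0$.* Again $U^{\mathrm A}=r_c\delta^{\mathrm A}$. The duration $\min\{\gamma,T_c\}$, which is candidate 2a or 2b, ranks at least as high.
- *$c$ is not deterring and $\Delta^{\mathrm D}(c)<s\le s_c$.* Then $U^{\mathrm A}=r_c(\gamma+s)-R_c$ is nondecreasing in $s$. The choice $s=\min\{s_c,S_c\}$, which is candidate 3a or 4, ranks at least as high.
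- *$s>s_c$.* Then $U^{\mathrm A}=r_c\gamma+s\,[\,r_c-\Psi_c(s)/s\,]$. If the bracket is negative, candidate 2b is strictly better. Otherwise, note that
$$
\Psi_c(s)/s=\max_{1\le d<c}d\min\{1,\Delta^{\mathrm D}(d)/s\}
$$
is nonincreasing in $s$. So $U^{\mathrm A}$ is nondecreasing on $[s,S_c]$, and candidate 3b ranks at least as high.

Each candidate is feasible, and Lemma 3.2 gives the responses and utilities in Table I.

If $a\sigma(\mathcal G)>1$, then every $r_c$ is negative, so every attack has negative utility. Otherwise some $r_c$ is nonnegative. Its candidate 2a or 2b has nonnegative utility and ranks above not attacking. The top-ranked candidate is then the attacker's unique choice. ∎

## Appendix D: Proof of Corollary 3.4

Candidate 4 requires $b<1$ and $d_c\ge1$. For $b<1$, the condition $d_c\ge1$ is equivalent to $(c-1)\rho^{\mathrm D}(1-b)>b-\rho^{\mathrm D}$. Since $c\le n-1$, condition (1) is necessary.

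Conversely, (1) implies $b<1$ and $n\ge3$. With $\bar c:=n-1$, it also gives $1\le d_{\bar c}\le n-2$. On the cycle we have $\mu_c=c+1$. For $a\le1/n$, the rate $r_c$ increases with $c$, and $r_{\bar c}\ge n-2$. Hence $r_{\bar c}s_{\bar c}\ge H_{\bar c}>R_{\bar c}$. Whenever candidate 4 at $\bar c$ is available, its utility therefore exceeds $r_{\bar c}\gamma$, and so it beats all candidates 2a and 2b.

On every graph,

$$
r_cT_c=E^{\mathrm A}(z_c-1),\qquad z_c:=\frac{c-\rho^{\mathrm A}}{a\mu_c-\rho^{\mathrm A}}. \tag{2}
$$

On the cycle, $z_c$ increases with $c$ because $a-\rho^{\mathrm A}+a\rho^{\mathrm A}>0$. Also, $R_c$ strictly decreases with $c$. By Lemma 3.2, every other candidate of type 3a, 3b, or 4 has utility at most $r_{\bar c}T_{\bar c}-\min\{H_{\bar c},R_{\bar c-1}\}$. Thus candidate 4 at $\bar c$ is available and strictly best whenever

$$
0<r_{\bar c}\,(T_{\bar c}-\gamma-s_{\bar c})<\min\{H_{\bar c},R_{\bar c-1}\}-R_{\bar c}.
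$$

The right-hand side is positive and independent of $E^{\mathrm A}$, while $T_{\bar c}$ is proportional to $E^{\mathrm A}$. This gives the required interval. ∎

## Appendix E: Proof of Lemma 3.5

We use two standard results [17].

- *Matroid union.* In a multigraph on $n$ vertices, the maximum total size of $p$ edge-disjoint forests equals $\min_{\mathcal Q}[\partial(\mathcal Q)+p(n-|\mathcal Q|)]$, where $\mathcal Q$ ranges over vertex partitions. Such forests can be found in time polynomial in $p$ and the size of the multigraph.
- *Submodular minimization.* A rational submodular function with a polynomial-time evaluation oracle can be minimized in polynomial time.

Let $\mathcal P$ minimize $f_\theta$ subject to $|\mathcal P|>k$. Let $f_\eta^*$ denote the unconstrained minimum of $f_\eta$.

*Step 1: $\mathcal P$ is nearly optimal at a suitable price.* Let $\eta\ge\theta$ be the least number for which $f_\eta$ has an unconstrained minimizer $\mathcal P^+$ with more than $k$ parts. It exists by continuity, since the partition into singletons is optimal for large $\eta$. We claim that

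$$
f_\eta(\mathcal P)\le f_\eta^*+k\eta . \tag{3}
$$

This is clear if $\eta=\theta$. Otherwise, by continuity, $f_\eta$ also has a minimizer $\mathcal Q_0$ with at most $k$ parts. The equation $f_\eta(\mathcal Q_0)=f_\eta(\mathcal P^+)$ shows that $\eta$ is a ratio of positive integers at most $n^2$.

Any partition $\mathcal Q$ with at most $k$ parts has a part $S$ meeting $t\ge2$ parts of $\mathcal P^+$. Merging these $t$ parts cannot decrease $f_\eta(\mathcal P^+)$, so at most $\eta(t-1)$ edges run between them. Hence one of the $t$ pieces of $S$ is joined to the rest of $S$ by fewer than $2\eta$ edges. Splitting off this piece adds one part to $\mathcal Q$ and increases $f_\eta(\mathcal Q)$ by at most $\eta$.

Starting from $\mathcal Q_0$, at most $k$ splits produce a partition $\mathcal Q$ with $k+1$ parts and $f_\eta(\mathcal Q)\le f_\eta^*+k\eta$. Now (3) follows from

$$
f_\eta(\mathcal P)=f_\theta(\mathcal P)-(\eta-\theta)(|\mathcal P|-1)\le f_\theta(\mathcal Q)-(\eta-\theta)k=f_\eta(\mathcal Q).
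$$

*Step 2: some forest nearly spans the parts.* Write $\eta=p/q$ with $p,q\le n^4$. Replace each edge by $q$ parallel copies, and compute disjoint forests $F_1,\dots,F_p$ of maximum total size. By matroid union,

$$
\sum_i|F_i|=qf_\eta^*+p(n-1).
$$

Let $F_i$ have $n-|\mathcal P|-x_i$ edges inside the parts of $\mathcal P$, so that $x_i\ge0$. Counting crossing and internal edges separately gives

$$
\sum_i|F_i|\le q\,\partial(\mathcal P)+p(n-|\mathcal P|)-\sum_ix_i=qf_\eta(\mathcal P)+p(n-1)-\sum_ix_i .
$$

By (3), $\sum_ix_i\le kp$. So some forest $F=F_i$ has $x_i\le k$.

*Step 3: repairing the forest.* The edges of $F$ inside the parts form $|\mathcal P|+x_i$ components. Add to these edges a set $Y$ of $x_i$ vertex pairs, not necessarily edges of $\mathcal G$, to obtain a forest $F'$ whose components are the parts of $\mathcal P$.

Extend $F'$ to a maximal forest within $F\cup Y$. The result has at least $|F|$ edges, so it equals $(F\cup Y)\setminus Z$ for some $Z\subseteq F$ with $|Z|\le k$. Complete it by any fixed rule to a spanning tree $\mathcal T$ of the complete graph on $\mathcal V$.

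For $X\subseteq\mathcal T$, let $\mathcal P_X$ be the partition into the components of $\mathcal T-X$. Then $\mathcal P=\mathcal P_X$ for $X=\mathcal T\setminus F'$, and this set has at least $k$ elements. Let $X_0$ consist of $k$ of them.

*Step 4: the algorithm.* For any tree $\mathcal T$ on $\mathcal V$,

$$
f_\theta(\mathcal P_X)=\#\{uv\in\mathcal E:\text{the }u\text{–}v\text{ path in }\mathcal T\text{ meets }X\}-\theta|X| .
$$

This is a coverage function minus a modular function, so it is submodular in $X$. We can therefore minimize it over $X_0\subseteq X\subseteq\mathcal T$ in polynomial time.

Try all the polynomially many possible values of $\eta$ and all forests in their packings. For each forest, try all $Y$, $Z$, and $X_0$, discarding choices for which $(F\cup Y)\setminus Z$ is not a forest. There are at most $n^{2k}\cdot n^k\cdot n^k$ such triples. Every trial returns a partition with more than $k$ parts. The trial described in Steps 1–3 returns one at least as good as $\mathcal P$. ∎

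## Appendix F: Proof of Theorem 3.6

*Part 1.* We have $\mu_c\ge c$, with equality exactly when $\mathcal G$ has at least $c$ bridges. For $a\ge1$, the condition $r_c\ge0$ forces $a=1$ and $\mu_c=c$. So all candidates can be listed after finding the bridges.

*Part 2.* A partition returned by Lemma 3.5 with $c+1$ parts is necessarily a minimum $(c+1)$-cut. Each call therefore supplies a value $\mu_c$ and the candidates for that $c$. It suffices to make calls that supply the equilibrium value of $c$, if there is an attack.

For each $c<\min\{k,n\}$, apply the lemma with $c$ in place of $k$ and $\theta=1/n^2$. Since $\mu_{j+1}\ge\mu_j+1$ for all $j$, the output has exactly $c+1$ parts. This covers all nondeterring values. If $k\le n-1$, also apply the lemma with $k$ and every $\theta\in\Theta$.

Suppose that the equilibrium value $c^*$ is deterring. By Theorem 3.3 and (2), it is the largest maximizer of $z_c$ over $c\ge k$. Put $\theta^*:=1/(az_{c^*})>0$. The inequality $z_c\le z_{c^*}$ is equivalent to

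$$
\mu_c-\theta^*c\ge\mu_{c^*}-\theta^*c^*,
$$

and equality holds in one exactly when it holds in the other. Thus $c^*$ is the unique minimizer of $\mu_c-\theta c$ over $c\ge k$ for $\theta$ slightly above $\theta^*$.

The set of all $\theta>0$ with this property is an open interval. Its finite endpoints are zero or of the form $(\mu_c-\mu_{c'})/(c-c')$. They are at most $|\mathcal E|$ and have denominators below $n$. So the interval has length greater than $1/n^2$ and contains a point of $\Theta$. The call at that point supplies $c^*$.

Comparing all candidates found now solves the game. If none is found, there is no attack.

*A gadget for Parts 3 and 4.* Let $\mathcal H$ be a simple graph with $h$ vertices and at least one edge, and let $2\le j\le h$. Let $e_j\ge1$ be the largest number of edges induced by $j$ vertices of $\mathcal H$, and put $W:=4(h+1)^3$.

Add a clique $K$ on $2(h+2)W$ new vertices. Join each vertex $v$ of $\mathcal H$ to $W-\deg_{\mathcal H}v$ vertices of $K$, and attach one pendant vertex to $K$. We claim that the resulting connected graph satisfies

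$$
\mu_c\ge(c-1)(W-h)\ \text{ for all }c,\qquad \mu_{j+1}=1+jW-e_j . \tag{4}
$$

Consider a partition with $c+1$ parts. If it splits $K$ into $t\ge2$ pieces, then $c\le t+h\le(t-1)(h+2)$. It then cuts at least $(t-1)|K|/2\ge cW$ edges.

Otherwise, let $S$ be the set of vertices of $\mathcal H$ outside the part containing $K$. Then $|S|\ge c-1$, and at least $|S|(W-h)$ edges are cut. This proves the first assertion.

For $c=j+1$, splitting $K$ or taking $|S|\ge j+1$ cuts more than $1+jW$ edges. The remaining possibility is $|S|=j$, with the pendant vertex and the vertices of $S$ as singleton parts. This cuts $1+jW-e(S)$ edges, where $e(S)$ counts the edges inside $S$. This proves (4).

Since $\mathcal H$ has a $j$-clique exactly when $e_j=\binom j2$, computing $\mu_c$ is NP-hard. Hence so is computing $c(y)$ for a given $y$.

In both reductions below we take $E^{\mathrm D}:=bn\Delta^{\mathrm A}(1)$. Then $\Delta^{\mathrm D}(c)>T_c$ for all $c$, so only candidates 2a and 2b are available.

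*Part 3.* Fix $a<1$, $b\le1$, and any admissible rational $\rho^{\mathrm A},\rho^{\mathrm D},\gamma$. Let $\mathcal G_0$ be a connected simple graph with $M$ edges, and let $c_0(\cdot)$ be its function $c(\cdot)$. Set $\nu_0(x):=x-c_0(x)$. This function starts at zero and has increments in $\{0,1\}$. Given $y\le M$, we recover $\nu_0(y)$ from an equilibrium utility.

Put $w:=\lceil1/(1-a)\rceil$ and $B:=wM^2+1$. Form $\mathcal G$ by replacing each edge of $\mathcal G_0$ by a path of $w$ edges and attaching $B$ pendant vertices. For $A\subseteq\mathcal E$, let $\nu(A)$ be $|A|+1$ minus the number of components of $\mathcal G-A$.

Deleting a pendant edge, or a further edge of an already broken path, adds exactly one component and leaves $\nu$ unchanged. Hence, if $A$ meets exactly $x$ paths,

$$
\nu(A)\ge\nu_0(x),\qquad |A|\le B+wx, \tag{5}
$$

and some such $A$ attains both bounds.

Let $m_0:=B+wy$, and choose $E^{\mathrm A}$ so that $\Delta^{\mathrm A}(m_0)=\gamma$. Put $u_0:=(1-a)m_0-\nu_0(y)$, which is positive. No $c$ is deterring. By Theorem 3.3, the equilibrium utility $U$ therefore satisfies

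$$
U/\gamma=\max\{0,\max_{A\ne\emptyset}u(A)\},\qquad
u(A):=\big((1-a)|A|-\nu(A)\big)\min\{1,\Delta^{\mathrm A}(|A|)/\gamma\}.
$$

A set attaining (5) with $x=y$ gives $U/\gamma\ge u_0$. For an upper bound, consider $A$ with $u(A)>0$.

- If $x\le y$, use $(1-a)w\ge1$ and $\nu_0(y)\le\nu_0(x)+y-x$. Together with (5), these give $u(A)\le u_0$.
- If $x>y$ and $|A|\le m_0$, then $\nu(A)\ge\nu_0(y)$ gives $u(A)\le u_0$.
- If $|A|>m_0$, then $x>y$ and $\Delta^{\mathrm A}(|A|)/\gamma\le m_0/|A|$. Therefore
$$
u(A)\le u_0+\nu_0(y)\frac{|A|-m_0}{|A|}\le u_0+\frac{wM^2}{B}<u_0+1 .
$$

Thus $\nu_0(y)=\lceil(1-a)m_0-U/\gamma\rceil$, and computing $U$ is NP-hard.

*Part 4.* Use the gadget graph with

$$
a=\frac1{2W},\quad\rho^{\mathrm A}=\frac a2,\quad E^{\mathrm A}=1,\quad b=1+\frac1j,\quad\rho^{\mathrm D}=\frac12,\quad\gamma=\frac1{j+1}.
$$

Then $k=j+1$. Every nondeterring candidate has utility less than $k\gamma=1$. A deterring candidate has utility $z_c-1$, where $z_c=2W(c-\rho^{\mathrm A})/(\mu_c-\tfrac12)$.

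By (4), $\mu_k\le jW$. Since $\rho^{\mathrm A}(j+1)\le1/2$,

$$
z_k\ge\frac{2(j+1-\rho^{\mathrm A})}{j}\ge\frac{2(j+2)}{j+1}\Big(1+\frac1{2j(j+2)}\Big)>2 .
$$

For $c\ge j+2$, (4) gives $\mu_c-\tfrac12\ge(c-1)(W-h-1)$, and so

$$
z_c\le\frac{2(j+2)}{j+1}\Big(1+\frac1{4(h+1)^2-1}\Big)<z_k .
$$

The equilibrium therefore attacks exactly $\mu_k=1+jW-e_j$ edges. This number reveals whether $\mathcal H$ has a $j$-clique.

The instance has size $h^{O(1)}$. Under ETH, $j$-Clique has no algorithm with running time $\varphi(j)h^{o(j)}$ for computable $\varphi$ [18]. This proves Part 4. ∎

## Appendix G: Proof of Proposition 4.1

As shown in the proof of [1, Proposition 4.1], $V$ never increases, and an attack-free period of length $\gamma^{\mathrm A}$ multiplies it by at most $1-\underline p$. Because of recharging, both players have positive energy in every round, so Theorem 3.3 applies.

If $a\sigma(\mathcal G)>1$, no round contains an attack. Then $T_*\le\gamma^{\mathrm A}i_*$, which also implies the first bound.

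Otherwise, every round contains an attack on at least $\mu_1=\lambda(\mathcal G)$ edges. Let $t$ be the end of round $i_*$, so that $T_*\le t$. The total attack time up to $t$ equals $t-\gamma^{\mathrm A}i_*$. The energy constraint gives

$$
a\lambda(\mathcal G)\,(t-\gamma^{\mathrm A}i_*)\le\kappa^{\mathrm A}+\rho^{\mathrm A}t .
$$

Solving for $t$ proves the claim. ∎
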